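\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cH}{\mathcal{H}}\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\EE}{\mathbb{E}}\newcommand{\CC}{\mathbb{C}}
\newcommand{\sk}{\mathsf{k}}\newcommand{\sd}{\mathsf{d}}

\begin{document}

\title{\textbf{Approximately sufficient quantum channels, exact sufficient statistics, and a logarithmic threshold}}
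\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Datta and Wilde proved that R\'enyi relative entropy differences vanish precisely for sufficient channels, and asked what can be said when they are nearly zero. We give a structural answer in finite dimensions. Suppose that a strict channel with output dimension $d$ has relative entropy difference, R\'enyi or ordinary, at most $c/\log(2d)$ on two positive definite states. Then these states are $\delta$-close to two states on the same space that admit an \emph{exactly} sufficient channel with output dimension at most $\Lambda d$. The constants $c$ and $\Lambda$ depend only on $\delta$ and the R\'enyi order, and not on the input dimension. The new channel need not be close to the old one. The threshold $1/\log d$ is optimal for the ordinary difference and for order $1/2$: there are pairs with difference $O(\epsilon)$ for which every nearby pair needs $d^{\Omega(\epsilon)}$ additional qubits, once $\epsilon\log d$ is large. The positive result holds with an arbitrary reference system, and has consequences for approximate quantum Markov chains and one-shot blind compression.
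\end{abstract}

\section{Introduction}

A sufficient statistic keeps everything that a sample says about an unknown parameter. By the Fisher--Neyman factorization, this happens exactly when the law of the sample given the statistic is independent of the parameter. The quantum counterpart is due to Koashi and Imoto \cite{KI} and to Mosonyi and Petz \cite{MP}. A channel $\cN$ from $\cH$ to $\cK$ is \emph{sufficient} for states $\rho$ and $\sigma$ if a second channel undoes its action on both \cite{Petz}. In that case, on their joint support,
\begin{equation}\label{eq:MP}
\rho=\bigoplus_j\rho_j\otimes\tau_j,\qquad\sigma=\bigoplus_j\sigma_j\otimes\tau_j,
\end{equation}
and the outputs have the same form with other states $\tau_j'$ in place of $\tau_j$. The structure theorem for short quantum Markov chains \cite{HJPW} is a consequence of this decomposition.

Sufficiency is detected by $\Delta_1(\rho,\sigma,\cN)\equiv D(\rho\Vert\sigma)-D(\cN(\rho)\Vert\cN(\sigma))$ and by its R\'enyi versions \cite{BSW,SBW},
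\begin{equation}
\Delta_\alpha\equiv\frac{1}{\alpha-1}\log\Tr\{\rho^\alpha G_{1-\alpha}\},\qquad
\widetilde\Delta_\alpha\equiv\frac{\alpha}{\alpha-1}\log\big\Vert\rho^{1/2}G_{(1-\alpha)/\alpha}\,\rho^{1/2}\big\Vert_\alpha,
\end{equation}
where $G_p\equiv\sigma^{p/2}\cN^\dag\big(\cN(\sigma)^{-p/2}\cN(\rho)^p\cN(\sigma)^{-p/2}\big)\sigma^{p/2}$. Let the states be positive definite and let $\cN$ be \emph{strict}, meaning $\cN(I)>0$. Datta and Wilde \cite{DW} showed that the vanishing of $\Delta_\alpha$ for one $\alpha\in(0,2)$, or of $\widetilde\Delta_\alpha$ for one $\alpha\in(1/2,\infty)$, forces \eqref{eq:MP}. They asked for a description of the triples for which these quantities are nearly zero.

Much is now known about recovery. A small difference implies that $\cN$ can be undone approximately \cite{FR,W,DuW,JRSWW}, and there is even an exact formula for the remainder \cite{Yang}. Much less is known about structure. Approximate Markov chains can be far from all exact ones \cite{ILW,CSW}. Salzmann, Bergh, and Datta \cite{SBD} obtained stability by compactness, with an unspecified dependence on the dimensions. They also ruled out bounds of the form $\mathrm{poly}(d)\,\epsilon^a$ for repairing two approximate fixed points of a channel by a nearby channel. In blind compression, commuting pairs can be compressed well at non-zero error \cite{ALT}. Kuroiwa and Leung \cite{KL} proposed to compress a general source by using the exact decomposition of a nearby source, and asked when a good nearby source exists.

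These questions lead to the following quantity.

\begin{definition}\label{def:k}
For states $\rho,\sigma$ on $\cH$, let $\sk^\delta(\rho,\sigma)$ be the least output dimension of a channel that is sufficient for some states $\tilde\rho,\tilde\sigma$ on $\cH$ with $\Vert\tilde\rho-\rho\Vert_1\le\delta$ and $\Vert\tilde\sigma-\sigma\Vert_1\le\delta$. For a state $\rho$ on $R\otimes\cH$, let $\sk^\delta(\rho)$ be the least output dimension of a channel on $\cH$ whose action on some state $\tilde\rho$ with $\Vert\tilde\rho-\rho\Vert_1\le\delta$ can be undone exactly, without acting on the reference system $R$.
\end{definition}

We determine, up to a constant factor, how small the loss of a channel must be to guarantee that $\sk^\delta$ is at most a constant times its output dimension.

\section{Summary of results}

Items 1--3 concern positive definite states and strict channels. The constants $c$, $\Lambda$, and $E$ depend only on $\delta$, and we do not compute them. We write $d=\dim\cK$.

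\begin{enumerate}
\item If $\Delta_{1/2}(\rho,\sigma,\cN)\le c/\log(2d)$, then $\sk^\delta(\rho,\sigma)\le\Lambda d$. The same holds with a reference system (Theorem~\ref{thm:main}). No ancilla is attached to the states, and the dimensions of $\cH$ and $R$ play no role. Any other difference in the ranges of \cite{DW}, including $\Delta_1$, may replace $\Delta_{1/2}$ if $c$ may depend on the order.

\item Under the same hypothesis, the input and output states are simultaneously $\delta$-close to the Mosonyi--Petz form, with common non-redundant parts, once each is tensored with a maximally mixed state of dimension $E$ (Theorem~\ref{thm:two}).

\item If $I(A;B|C)_\rho\le c/\log(2|C|)$, then an isometry $AC\to A'C'$ with $|C'|\le\Lambda|C|$ takes $\rho_{ABC}$ to within $\delta$ of a short quantum Markov chain (Corollary~\ref{cor:markov}).

\item If a source can be blindly compressed to dimension $d$ with error $c/\log^2(2d)$, then a $\delta$-close source can be compressed to dimension $\Lambda d$ with no error. For a pair of states, error $c/\log(2d)$ is enough (Corollary~\ref{cor:blind}).

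\item For an absolute $\delta_0>0$, all small $\epsilon$, and arbitrarily large $d$, there are triples with $\Delta_{1/2},\Delta_1=O(\epsilon)$ and
\[
\sk^{\delta_0}(\rho,\sigma)\ge c_0\,d\,\exp\big(c_0\,d^{\,c_0\epsilon}\big),
\]
where $c_0>0$ is absolute (Theorem~\ref{thm:sharp}). So for these two differences the threshold in item 1 is optimal. At fixed $\epsilon$, exact sufficiency for a nearby pair can cost exponentially more qubits than approximate sufficiency. The input dimension in these examples is very large.
\end{enumerate}

The proof of item 1 first turns the channel into a fractional matching between pieces of the input and pieces of the output. The difficulty is that \eqref{eq:MP} attaches a single spectrum $\tau_j$ to a whole piece. To obtain such pieces we alternate the channel with its Petz dual about $\log d$ times and record the Kraus indices. At some point a further step reveals almost nothing. This is the only place where the dimension enters. We then round the fractional matching to an integral one.

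Several ingredients are borrowed. The analytic family in Section~\ref{sec:filter} is that of \cite{W,DuW}, and Gaussian filtering of operators appears in \cite{CKG}. The entropy argument is related to the purification of quantum trajectories \cite{MK} and to correlation rounding \cite{RT}. Passing to spectral projections is Connes' trick \cite{Connes}. Lemma~\ref{lem:match} is an augmenting-path argument, and its conclusion is related to results on conjugacy by completely positive maps in tracial von Neumann algebras \cite{AK}. The use of a spectral gap in Section~\ref{sec:sharp} is in the spirit of \cite{Ioana}.

\section{Preliminaries}

States act on finite-dimensional spaces and logarithms are natural. An unmarked norm is the Hilbert--Schmidt norm, and $\Vert(X_a)\Vert^2\equiv\int\Vert X_a\Vert^2$ for a family indexed by a measure space. We write $\pi_E\equiv I/E$ on $\CC^E$. The reference system $R$ is fixed, and operators and channels on other spaces act trivially on it. We pass between states and their square roots using
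$\Vert\xi-\xi'\Vert^2\le\Vert\xi^2-\xi'^2\Vert_1\le\Vert\xi-\xi'\Vert\,\Vert\xi+\xi'\Vert$ for $\xi,\xi'\ge0$.

Until Section~\ref{sec:sharp}, $\eta>0$ is a small parameter. The symbol $o(1)$ denotes a quantity bounded by a function of $\eta$ alone that tends to zero with $\eta$, and $X\approx Y$ means $\Vert X-Y\Vert=o(1)$. In particular, these estimates are uniform in all dimensions.

A \emph{decomposition} of $\cH$ is an identification $\cH=\bigoplus_j\cL_j\otimes\cT_j$ together with states $\tau_j$ on $\cT_j$. Its \emph{size} is $\sum_j\dim\cL_j$. With $P_j$ the block projections, it defines the idempotent channel
\begin{equation}\label{eq:E}
\cE(X)\equiv\bigoplus_j\Tr_{\cT_j}\{P_jXP_j\}\otimes\tau_j .
\end{equation}
A state is \emph{adapted} if $\cE$ fixes it. Discarding the $\cT_j$ is sufficient for all adapted states, and the output dimension is the size. Conversely, by \cite{KI}, two states with a sufficient channel of output dimension $k$ are adapted to a decomposition of size at most $k+1$. The extra block accounts for the complement of their joint support.

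For $X=u|X|$, we call $u\min(|X|,s)$ the \emph{truncation} of $X$ at level $s$.

\begin{lemma}\label{lem:comm}
Let $a,b$ be Hermitian, $X=u|X|$, and let $\varphi:[0,\infty)\to\mathbb R$ be $1$-Lipschitz with $\varphi(0)=0$. Then $X'=u\varphi(|X|)$ satisfies
\begin{equation}\label{eq:lip}
\Vert X'a-bX'\Vert\le\Vert Xa-bX\Vert,\qquad\text{and}\qquad\Vert[|X|,a]\Vert\le\sqrt2\,\Vert Xa-bX\Vert .
\end{equation}
If $y=\sum_ky_kP_k\ge0$ is a spectral decomposition, then
\begin{equation}\label{eq:connes}
\sum_{k,l}|y_k^2-y_l^2|\,\Vert P_kaP_l\Vert^2\le2\Vert[y,a]\Vert\,\Vert ya\Vert,\qquad\Vert[y^{1/2},a]\Vert^2\le\Vert[y,a]\Vert\,\Vert a\Vert .
\end{equation}
\end{lemma}

\begin{proof}
For Hermitian $y$ we have $\Vert[\varphi(y),a]\Vert^2=\sum_{k,l}|\varphi(y_k)-\varphi(y_l)|^2\Vert P_kaP_l\Vert^2$. Cauchy--Schwarz then gives \eqref{eq:connes}. For \eqref{eq:lip}, apply the identity to $\left(\begin{smallmatrix}0&X^\dag\\X&0\end{smallmatrix}\right)$ and $a\oplus b$, using the odd extension of $\varphi$ and the absolute value.
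\end{proof}

\subsection{Models and transports}

A \emph{model} is a pair $M=(\cG,\xi)$ with $\xi\ge0$ on $R\otimes\cG$. Its \emph{mass} is $\Vert\xi\Vert^2$ and its \emph{marginal} is $\Tr_R\xi^2$. Direct sums are defined in the obvious way, and $M\otimes\tau\equiv(\cG\otimes\cT,\xi\otimes\sqrt\tau)$ for $\tau\ge0$ on $\cT$.

We write $M\simeq M'$ if $v\xi v^\dag\approx v'\xi'v'^\dag$ for some isometries $v,v'$ of $\cG,\cG'$ into a common space. This relation is transitive. The operator $Z=v'^\dag v$ can be any contraction, and
\begin{equation}\label{eq:dist}
\Vert v\xi v^\dag-v'\xi'v'^\dag\Vert^2=\Vert Z\xi-\xi'Z\Vert^2+\big(\Vert\xi\Vert^2-\Vert Z\xi\Vert^2\big)+\big(\Vert\xi'\Vert^2-\Vert\xi'Z\Vert^2\big).
\end{equation}

\begin{definition}
A \emph{transport} from $M$ to $M'$ is a family of operators $A_a:\cG\to\cG'$ with \emph{multiplicities} $m_a>0$ such that
\[
\int A_a^\dag A_a\le I,\qquad\int m_aA_aA_a^\dag\le I .
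\]
It is \emph{complete} if both are equalities, and \emph{flat} if all $m_a=1$. Its \emph{mass} is $\Vert(A_a\xi)\Vert^2$ and its \emph{error} is $\Vert(A_a\xi-\sqrt{m_a}\,\xi'A_a)\Vert$.
\end{definition}

For example, the operators $E^{-1/2}I\otimes|e\rangle$ with multiplicity $E$ form a complete transport from $M$ to $M\otimes\pi_E$ with zero error. The \emph{adjoint} $(\sqrt{m_a}A_a^\dag,1/m_a)$ of a transport is a transport with the same error. Transports compose, with multiplicities multiplied. Errors at most add, because
\[
A'A\xi-\sqrt{m'm}\,\xi''A'A=A'(A\xi-\sqrt m\,\xi'A)+(A'\xi'-\sqrt{m'}\,\xi''A')\sqrt m\,A .
\]
A subfamily of constant multiplicity enters the definition only through the completely positive map that it defines, so it can be replaced by a finite one.

\subsection{R\'enyi differences and filtered instruments}\label{sec:filter}

Let $\rho=\xi^2$ and $\rho'=\xi'^2$ be positive definite states on $R\otimes\cG$ and $R\otimes\cG'$, and let $\sigma,\sigma'$ be positive definite states on $\cG,\cG'$. An \emph{instrument} is a family $K=(K_a)$ with $\int K_a^\dag K_a=I$ and $\int K_a\sigma K_a^\dag=\sigma'$. It need not map $\rho$ to $\rho'$. Put
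\[
K_a(t)\equiv\sigma'^{-it}K_a\sigma^{it},\qquad\hat K_a\equiv\sigma'^{-1/2}K_a\sigma^{1/2},\qquad L_a\equiv\sigma'^{-1/4}K_a\sigma^{1/4}.
\]
The Petz dual $K^\flat\equiv(\hat K_a^\dag)$ is an instrument in the opposite direction. The map $\Theta_K(X)\equiv\int L_aXL_a^\dag$ is a Hilbert--Schmidt contraction \cite{Beigi}. It respects composition, and $\Theta_{K^\flat}=\Theta_K^\dag$. We define the \emph{defect}
\[
\varepsilon(K)\equiv1-\langle\xi',\Theta_K(\xi)\rangle .
\]

Consider the entire function
\[
F(z)\equiv\big(\rho'^{\,z}\sigma'^{-z}K_a\sigma^z\rho^{1/2-z}\big)_a .
\]
It is bounded on the strip $0\le\operatorname{Re}z\le1/2$ and has norm one on its boundary. So $u(z)\equiv1-\Vert F(z)\Vert^2$ is non-negative on the strip, and $u(\tfrac14+it)=\varepsilon(K(t))$. For $w$ in the strip, the function $z\mapsto1-\operatorname{Re}\langle F(w),F(z)\rangle$ is harmonic, is at least $u(z)/2$, and equals $u(w)$ at $w$. Harnack's inequality in the strip therefore gives
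\begin{equation}\label{eq:harnack}
u(\tfrac14+it)\le2e^{2\pi|t|}u(\tfrac14),\qquad u(\tfrac14)\le2\max(\tan\pi x,\cot\pi x)\,u(x)\quad(0<x<\tfrac12).
\end{equation}

\begin{lemma}\label{lem:orders}
Let $K$ be a Kraus family of a strict channel $\cN$, let $\rho'=\cN(\rho)$ and $\sigma'=\cN(\sigma)$, and evaluate all differences at $(\rho,I_R\otimes\sigma,\cN)$. Then $\varepsilon(K)=1-e^{-\Delta_{1/2}/2}$, and
\begin{equation}
\varepsilon(K)\le\frac{2\Delta_\alpha}{\min(\alpha,2-\alpha)}\quad(0<\alpha<2),\qquad\widetilde\Delta_\alpha\ge\Delta_{2-1/\alpha}\quad(\alpha>1/2).
\end{equation}
\end{lemma}

\begin{proof}
We have $\Vert F((1-\alpha)/2)\Vert^2=e^{(\alpha-1)\Delta_\alpha}$. This gives the identity, and by \eqref{eq:harnack} the first inequality for $\alpha<1$. The case $\alpha=1$ is a limit. Since $\langle F(x),F(-x)\rangle=1$ for real $x$, Cauchy--Schwarz gives $\Delta_\alpha\ge\Delta_{2-\alpha}$ for $\alpha\in(1,2)$. Finally, for $Y>0$, H\"older's inequality gives $\Tr\{Y\rho^{(\alpha-1)/\alpha}\}\le\Vert Y\Vert_\alpha$ when $\alpha>1$, and the reverse when $\alpha<1$. This is the second inequality, which for $\alpha>1$ is in the appendix of \cite{DW}.
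\end{proof}

The theorems below use $\Delta_{1/2}$ only through $\varepsilon(K)$, so this lemma extends them to the other orders.

For $T\ge1$ let $g_T(t)\equiv(2\pi T^2)^{-1/4}e^{-t^2/4T^2}$ and $\omega_0\equiv1/(4T^2)$. The \emph{filter} $K^T$ of $K$ is the family, indexed by $(a,\omega)$ with Lebesgue measure in $\omega$,
\[
K^T_{a,\omega}\equiv\frac1{\sqrt{2\pi}}\int g_T(t)e^{i\omega t}K_a(t)\,dt,\qquad m_\omega\equiv e^{-\omega-\omega_0/2}.
\]

\begin{lemma}\label{lem:filter}
There is $C_T\ge1$, depending only on $T$, with the following properties.
\begin{enumerate}
\item $K^T$ is an instrument with defect at most $C_T\,\varepsilon(K)$.
\item $K^T$ is a complete transport with error at most $C_T\sqrt{\varepsilon(K)}+1/T$.
\item Up to relabeling $\omega$, $(K^\flat)^T$ is the dual of the instrument $K^T$ and the adjoint of the transport $K^T$.
\end{enumerate}
\end{lemma}

\begin{proof}
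By Plancherel's theorem, $K^T$ is an instrument with defect $\int g_T(t)^2u(\frac14+it)\,dt$. Now \eqref{eq:harnack} gives the first claim.

A matrix element of $K_a$ from an eigenvalue $\lambda$ of $\sigma$ to an eigenvalue $e^\beta\lambda$ of $\sigma'$ is multiplied, under filtering, by a constant times $e^{-T^2(\omega-\beta)^2}$. Completing the square gives
\begin{equation}\label{eq:shift}
\sqrt{m_\omega}\,K^T_{a,\omega}=\hat K^T_{a,\omega+\omega_0}.
\end{equation}
Since $\int\hat K_a\hat K_a^\dag=I$, the transport is complete. The third claim follows from \eqref{eq:shift}, from $(\hat K^T_{a,\omega})^\dag=(K^\flat)^T_{a,-\omega}$, and from $m_{-\omega-\omega_0}=1/m_\omega$.

By \eqref{eq:shift} and Plancherel's theorem, the squared error is
\[
\int g_T(t)^2\,\big\Vert\big(K_a(t)\xi-e^{i\omega_0t}\xi'\hat K_a(t)\big)\big\Vert^2dt .
\]
Removing the phase changes the error by at most $\omega_0T\le1/T$, and the norm then equals $\Vert F(it)-F(\frac12+it)\Vert$. Harmonic measure from $1/4$ has density $1/\cosh2\pi t$ on each boundary line, and the integral of $\Vert F-F(\frac14)\Vert^2$ against it is $1-\Vert F(\frac14)\Vert^2=\varepsilon(K)$. As $g_T(t)^2\cosh2\pi t$ is bounded, the second claim follows.
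\end{proof}

\subsection{Rounding of transports}

\begin{lemma}\label{lem:match}
Let $M,M'$ have mass at most $2$. Suppose that a flat transport from $M$ to $M'$ has error $o(1)$ and mass $\Vert\xi\Vert^2-o(1)$. Then there is a contraction $Z$ with $Z\xi\approx\xi'Z$ and $\Vert Z\xi\Vert^2=\Vert\xi\Vert^2-o(1)$.
\end{lemma}

\begin{proof}
Take the transport $(A_a)$ to be finite, and put $r=I-\sum_aA_a^\dag A_a$ and $e(Z)=\Vert Z\xi-\xi'Z\Vert$. Fix $\gamma\in(0,1)$. Let $Z$ be a contraction, and let $\lambda$ bound $e(Z)$, $\Tr\xi^2r$, and the error of the transport. Put $p=I-Z^\dag Z$ and $q=I-ZZ^\dag$, and suppose that $\Tr\xi^2p>\gamma$.

We claim that if $\lambda$ is small in terms of $\gamma$, then some contraction $Z'$ has $e(Z')\le C_\gamma\lambda$ and $\Vert Z'\xi\Vert^2\ge\Vert Z\xi\Vert^2+c_\gamma$. Starting from $Z=0$, at most $2/c_\gamma$ such steps lead to $\Tr\xi^2p\le\gamma$, with $e(Z)\le\gamma$ when $\eta$ is small. So the claim proves the lemma.

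Let $\mathbf X_k$ be the family of all products of $k$ factors $Z^\dag A_a$, and let $\mathbf B_k$ consist of the $A_aX$ with $X\in\mathbf X_k$. Both are flat transports with error at most $(2k+1)\lambda$. Put
\[
x_k=\sum_{X\in\mathbf X_k}\Vert X\xi p^{1/2}\Vert^2,\qquad y_k=\sum_{B\in\mathbf B_k}\Vert q^{1/2}B\xi p^{1/2}\Vert^2,\qquad P_k=\sum_{X\in\mathbf X_k}XpX^\dag .
\]
The map $\Gamma(\cdot)=\sum_aZ^\dag A_a(\cdot)A_a^\dag Z$ satisfies $p\le I-\Gamma(I)$, so $\sum_kP_k=\sum_k\Gamma^k(p)\le I$. Use the identity $I=r+\sum_aA_a^\dag(q+ZZ^\dag)A_a$, and move $\xi$ past $X$. We find that $x_k$ is non-increasing and
\[
x_k=\Tr\xi^2P_k+O(k\lambda),\qquad x_k-x_{k+1}=y_k+\Tr\{\xi r\xi P_k\}+O(k\lambda).
\]
With $n=\lceil8/\gamma\rceil$, the first relation gives $x_n\le\gamma/4+O(n\lambda)$. Summing the second gives
\[
\gamma<x_0\le\gamma/4+\sum_{k<n}y_k+O(n^2\lambda).
\]
Hence $y_k\ge\gamma/(2n)$ for some $k<n$. Since $y_k=\sum_B\langle B\xi,qB\xi p\rangle$ and $\Vert[\xi,p]\Vert\le2\lambda$, we get $\sum_B\Vert qBp\xi\Vert^2\ge4\beta^2$, where $\beta=\gamma/(8n)$.

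Let $Y=\sum_{B\in\mathbf B_k}z_BB$ with independent uniform phases $z_B$. The two operator inequalities for $\mathbf B_k$ give $\EE|Y|^4\le2I$. Let $\tilde Y$ be the truncation of $Y$ at level $\ell=2/\beta$. Then $\EE\Vert(Y-\tilde Y)p\xi\Vert^2\le4/\ell^2=\beta^2$, so $\EE\Vert q\tilde Yp\xi\Vert^2\ge\beta^2$. Also $\Vert q\tilde Yp\xi\Vert^2\le2\ell^2$, and $\EE\,e(\tilde Y)^2\le(2n\lambda)^2$ by \eqref{eq:lip}. By Markov's inequality, some realization has $\Vert q\tilde Yp\xi\Vert^2\ge\beta^2/2$ and $e(\tilde Y)\le C_\gamma\lambda$.

Put $Z_\pm=Z\pm q\tilde Yp/(2\ell)$. For unit vectors $v,w$ and $s=\max(\Vert p^{1/2}v\Vert,\Vert q^{1/2}w\Vert)$,
\[
|\langle w,Z_\pm v\rangle|\le\sqrt{1-s^2}+s^2/2\le1 .
\]
So both are contractions, with $e(Z_\pm)\le C_\gamma\lambda$ after enlarging $C_\gamma$. By the parallelogram law, one of them has $\Vert Z_\pm\xi\Vert^2\ge\Vert Z\xi\Vert^2+\beta^2/(8\ell^2)$.
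\end{proof}

\begin{lemma}\label{lem:integer}
Let $W_i=(\cL_i,\xi_i)$ be finitely many models of total mass at most $3$, and let $M=(\cG,\xi)$ have mass one. Consider a transport from $\bigoplus_iW_i$ to $M$ with error $o(1)$ and mass $1-o(1)$. Assume that each member acts on a single $\cL_i$ and has multiplicity $m_k=m_0(1+\eta)^k$ for an integer $k\ge0$, where $m_0\ge\eta^{-2}$. Let $X_{ik}$ be the column operator formed by the members with labels $i,k$. Suppose that
\begin{equation}\label{eq:scalar}
\sum_{i,k}\big\Vert\xi_i\big(X_{ik}^\dag X_{ik}-q_i(k)\big)\xi_i\big\Vert_1=o(1)
\end{equation}
for subprobability distributions $q_i$. Then $M\simeq\bigoplus_iW_i\otimes\tau_i$ for some $\tau_i\ge0$ with $\Tr\tau_i=\sum_kq_i(k)$.
\end{lemma}

\begin{proof}
Since $\sum_k1/m_k\le2\eta$, there are integers $n_{ik}\ge0$, finitely many of them non-zero, such that $q_{ik}\equiv n_{ik}/m_k\le q_i(k)$ and $\sum_k(q_i(k)-q_{ik})\le3\eta$. Then \eqref{eq:scalar} also holds with $q_{ik}$.

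Let $\tilde X_{ik}$ be the truncation of $X_{ik}$ at level $\sqrt{q_{ik}}$. Truncation multiplies each member on the right by a contraction, so we still have a transport. By \eqref{eq:lip} its error has not increased. Write $y=|X_{ik}|$, and let $P$ be the projection onto $\{y^2>q_{ik}\}$. Comparing $\Tr\{\xi_iP(y^2-q_{ik})\xi_i\}$ with $\Tr\{P\xi_i(y^2-q_{ik})\xi_i\}$ by means of \eqref{eq:connes}, the mass lost is
\[
\Tr\{\xi_i^2(y^2-q_{ik})_+\}\le\Vert\xi_i(y^2-q_{ik})\xi_i\Vert_1+2\Vert[y,\xi_i]\Vert\,\Vert y\xi_i\Vert .
\]
The sum over $i,k$ is $o(1)$, by \eqref{eq:lip} and Cauchy--Schwarz.

Let $\tau_i$ have the eigenvalue $1/m_k$ repeated $n_{ik}$ times, for every $k$. On each of the $n_{ik}$ summands $(\cL_i,m_k^{-1/2}\xi_i)$ of $W_i\otimes\tau_i$, use the components of $q_{ik}^{-1/2}\tilde X_{ik}$. Because $n_{ik}/q_{ik}=m_k$, this is a flat transport to $M$ with the same mass and error as the truncated one. Its source has mass $\sum_{i,k}q_{ik}\Vert\xi_i\Vert^2=1+o(1)$, by \eqref{eq:scalar}. Lemma~\ref{lem:match} and \eqref{eq:dist} give $M\simeq\bigoplus_iW_i\otimes\tau_i$. Appending one eigenvalue, at most $3\eta$, corrects the trace of each $\tau_i$.
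\end{proof}

The last lemma of this section places such a sum inside the given space.

\begin{lemma}\label{lem:inside}
Suppose that $(\cG,\xi)\simeq\bigoplus_jW_j\otimes\tau_j$ with $\Vert\xi\Vert=1$, and put $\zeta=\bigoplus_j\xi_j\otimes\sqrt{\tau_j}$. Fix eigenbases of the marginal of $W_j$ and of $\tau_j$, in decreasing order. There are projections $P_j,Q_j$ onto initial segments of these bases such that $P=\bigoplus_jP_j\otimes Q_j$ satisfies $P\zeta\approx\zeta$, and there is an isometry $V:\operatorname{ran}P\to\cG$ with $VP\zeta PV^\dag\approx\xi$.
\end{lemma}

\begin{proof}
Let $Z$ be a contraction into $\cG$ as in \eqref{eq:dist}. Its rank is at most $\dim\cG$, so the largest $\dim\cG$ eigenvalues of $\Tr_R\zeta^2$ carry all but $o(1)$ of the mass. Break ties lexicographically. In block $j$ these eigenvalues then form a Young diagram, with rows indexed by the basis of $\cL_j$. Suppose that the diagram misses a fraction $e_j$ of the mass of the block. Keep the rows that miss at most a fraction $\sqrt{e_j}$ of their own mass, and keep the columns of the shortest such row. This rectangle lies in the diagram and misses at most a fraction $2\sqrt{e_j}$. Thus $P\zeta\approx\zeta$ and $\operatorname{rank}P\le\dim\cG$.

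Choose an isometry $V$ on $\operatorname{ran}P$ with $ZP=V|ZP|$. Then $\Vert(V-Z)P\zeta\Vert^2\le\Vert P\zeta\Vert^2-\Vert ZP\zeta\Vert^2=o(1)$. Hence $VP\zeta PV^\dag\approx Z\zeta Z^\dag\approx\xi$.
\end{proof}

\section{Approximate sufficiency and the structure of states}

In this section $\rho$ is a positive definite state on $R\otimes\cH$, $\sigma$ is a positive definite state on $\cH$, and $\cN$ is a strict channel from $\cH$ to $\cK$. We write $\Delta_{1/2}$ for $\Delta_{1/2}(\rho,I_R\otimes\sigma,\cN)$.

\begin{theorem}\label{thm:main}
For every $\delta>0$ there are $c>0$ and $\Lambda<\infty$, depending only on $\delta$, such that the following holds. If $d=\dim\cK$ and
\[
\Delta_{1/2}\le c/\log(2d),
\]
then $\cH$ has a decomposition of size at most $\Lambda d$ whose channel \eqref{eq:E} satisfies $\Vert\cE(\rho)-\rho\Vert_1\le\delta$. In particular, $\sk^\delta(\rho)\le\Lambda d$. If $R$ is trivial, one can also arrange $\Vert\cE(\sigma)-\sigma\Vert_1\le\delta$, so that $\sk^\delta(\rho,\sigma)\le\Lambda d$.
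\end{theorem}

\begin{theorem}\label{thm:two}
For every $\delta>0$ there are $c>0$ and an integer $E$, depending only on $\delta$, such that the following holds. Let $d=\min(\dim\cH,\dim\cK)$ and $\Delta_{1/2}\le c/\log(2d)$. Then there are operators $\omega_j\ge0$ on $R\otimes\cL_j$ of total trace one, states $\tau_j,\tau_j'$, and isometries $V,V'$ into $\cH\otimes\CC^E$ and $\cK\otimes\CC^E$, with
\[
\Big\Vert\rho\otimes\pi_E-V\Big(\bigoplus_j\omega_j\otimes\tau_j\Big)V^\dag\Big\Vert_1\le\delta,\qquad
\Big\Vert\cN(\rho)\otimes\pi_E-V'\Big(\bigoplus_j\omega_j\otimes\tau_j'\Big)V'^\dag\Big\Vert_1\le\delta .
\]
\end{theorem}

We prove Theorem~\ref{thm:two} first, with $d$ as in its statement. Let $M_\cH=(\cH,\xi_\cH)$ and $M_\cK=(\cK,\xi_\cK)$, where $\xi_\cH=\rho^{1/2}$ and $\xi_\cK=\cN(\rho)^{1/2}$. Let $K$ be a Kraus family of $\cN$. Set
\[
S=\eta^{-1},\qquad T=\eta^{-2},\qquad N=\lceil\eta^{-1}\log(2d)\rceil,
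\]
and choose $c$, depending only on $\eta$, so that $C_S^2C_T^2N\varepsilon(K)\le\eta$. By Lemma~\ref{lem:filter}, $A\equiv K^T$ is a complete transport from $M_\cH$ to $M_\cK$ with error $o(1)$. Its adjoint is $A^\flat\equiv(K^\flat)^T$.

Say that a multiplicity $m$ is in \emph{class} $k\ge0$ if $(1+\eta)^k\le m<(1+\eta)^{k+1}$, and in class $-1$ if $m<1$. Integrating $A_a^\dag A_a$ over each class gives a measurement $(h^\cH_k)$ on $\cH$. In the same way, $A^\flat$ gives a measurement $(h^\cK_k)$ on $\cK$. For $\cG\in\{\cH,\cK\}$, an operator $v$ with range in $R\otimes\cG$, and a probability distribution $q$, put
\[
\sd(v,q)\equiv\sum_k\big\Vert v^\dag\big(h_k^\cG-q(k)\big)v\big\Vert_1 .
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:dcont}
|\sd(v,q)-\sd(w,q)|\le2\Vert v-w\Vert\,(\Vert v\Vert+\Vert w\Vert).
\end{equation}

\begin{lemma}\label{lem:dark}
For each $\cG\in\{\cH,\cK\}$ there are a complete transport $(B_b)$ from $M_\cH$ to $M_\cG$ with error $o(1)$, and distributions $q_b$, such that $\int\sd(B_b\xi_\cH,q_b)=o(1)$.
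\end{lemma}

\begin{proof}
Let $U_1=A$, $U_2=A^\flat A$, $U_3=AA^\flat A$, and so on, where all indices are retained. The operator $\Theta=\left(\begin{smallmatrix}0&\Theta_A^\dag\\\Theta_A&0\end{smallmatrix}\right)$ is a self-adjoint contraction, so $I-\Theta^n\le n(I-\Theta)$. Evaluating this at $(\xi_\cH,\xi_\cK)$ gives $\varepsilon(U_n)\le2n\,\varepsilon(A)$. By Lemma~\ref{lem:filter} and the choice of $c$, the filters $U_n^S$ with $n\le2N$ are complete transports with error $o(1)$. We show that two consecutive ones have the required property.

Purify $\rho$ by the vectorization of $\xi_\cH$, and let $P$ consist of $R$ and the purifying system. Let $s_n$ be the entropy of $P$ conditioned on the outcome of $U_n^S$. Each outcome leaves $P$ and the output in a pure state, so $s_1\le\log d$. Also $s_n\ge0$.

Fix $n$, write $U_n=(U_b)$, and let $K'\in\{K,K^\flat\}$ be such that $U_{n+1}=K'^TU_n$. For $w\in L^2(\mathbb R^2)$ consider the operators
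\begin{equation}\label{eq:window}
X_{b,\nu,a,\omega}=\frac1{2\pi}\iint w(s,t)\,e^{i\omega s+i\nu t}K'_a(s)U_b(t)\,ds\,dt .
\end{equation}
They satisfy $\int X^\dag X=\Vert w\Vert_2^2\,I$. The window $w_1=g_T(s)g_S(t)$ gives $U_n^S$ followed by $K'^T$. The window $w_2=g_T(s-t)g_S(t)$ gives $U_{n+1}^S$, with its final frequency written as $\nu+\omega$. Since $\Vert g_T'\Vert_2=1/(2T)$,
\begin{equation}\label{eq:close}
\Vert w_1-w_2\Vert_2\le S/(2T)=\eta/2 .
\end{equation}

Let $Z$ be a centered Gaussian of variance $1/(4T^2)$. Then $\int g_T(s-t)g_T(s-t')\,ds=\EE e^{-iZ(t-t')}$. Hence, for the window $w_2$,
\[
\int_{a,\omega}X_{b,\nu,a,\omega}^\dag X_{b,\nu,a,\omega}=\EE\,(U^S_{b,\nu-Z})^\dag\,U^S_{b,\nu-Z}.
\]
So the joint state of $(P,b,\nu)$ for $w_2$ is obtained by applying $U_n^S$ and adding an independent $Z$ to the frequency. In this description,
\[
H(P|b,\nu)-s_n=I(P;Z|b,\nu)\le I(Z;P,b,\nu).
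\]
Given $Z$, the state of $(P,b,\nu)$ is the image, under one fixed channel, of the pure state $e^{-iZt}g_S(t)\in L^2(\mathbb R)$. This is a coherent state of the oscillator with ground state $g_S$, and its mean occupation number is $S^2Z^2$. The average occupation number is $\bar n=\eta^2/4$. By data processing and the maximum entropy at given occupation number,
\[
I(Z;P,b,\nu)\le\chi\equiv(\bar n+1)\log(\bar n+1)-\bar n\log\bar n=o(1).
\]
For the window $w_2$ we have thus shown that
\[
I_n\equiv I(P;a,\omega|b,\nu)\le s_n-s_{n+1}+\chi .
\]

Sum over $n\le2N$. Since $I_n\ge0$, some odd $n<2N$ has $I_n+I_{n+1}\le\eta+2\chi$. Consider either of these two indices, and let $q_{b,\nu}$ be the conditional law of the class of $m_\omega$. By Pinsker's inequality, the joint state of $P,b,\nu$ and the class is within $o(1)$ in trace norm of the state in which the class is drawn afresh from $q_{b,\nu}$. By \eqref{eq:close} the same holds for the window $w_1$. After tracing out $R$, this says that $\int\sd(U^S_{b,\nu}\xi_\cH,q_{b,\nu})=o(1)$. The odd index serves for $\cK$ and the even one for $\cH$.
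\end{proof}

\begin{lemma}\label{lem:cover}
For each $\cG\in\{\cH,\cK\}$ there are finitely many models $W_i=(\cL_i,\xi_i)$ of total mass $1+o(1)$, operators $J_i:\cL_i\to\cG$, and distributions $q_i$ with the following properties. The $J_i$, with multiplicity $\eta$, form a transport from $\bigoplus_iW_i$ to $M_\cG$ with error $o(1)$, and
\begin{equation}\label{eq:cover}
\Big\Vert\sum_iJ_i\xi_i^2J_i^\dag-\xi_\cG^2\Big\Vert_1=o(1),\qquad\sum_{i,k}\big\Vert\xi_i\big(J_i^\dag h_k^\cG J_i-q_i(k)\big)\xi_i\big\Vert_1=o(1).
\end{equation}
\end{lemma}

\begin{proof}
Write $\xi=\xi_\cG$, take $(B_b,m_b)$ from Lemma~\ref{lem:dark}, and put $y_b=\sqrt{m_b}\,|B_b^\dag|$. Then $\int y_b^2=I$, and $\int\Vert[y_b,\xi]\Vert^2=o(1)$ by \eqref{eq:lip}. By \eqref{eq:dcont} and polar decomposition, $\int\sd(\xi y_b,q_b)=o(1)$.

For $s>0$ let $\Pi_{b,s}$ project onto $\{y_b^2>s\}$. Then $\iint\Pi_{b,s}=I$, and $\iint\Vert[\Pi_{b,s},\xi]\Vert^2=o(1)$ by \eqref{eq:connes}. We can write $\Pi_{b,s}=y_bC_s$ with $\int C_sC_s^\dag\,ds\le I$. Such a family satisfies $\int\Vert C_s^\dag YC_s\Vert_1ds\le\Vert Y\Vert_1$ for Hermitian $Y$. Hence $\iint\sd(\xi\Pi_{b,s},q_b)=o(1)$, and by \eqref{eq:dcont} also $\iint\sd(\Pi_{b,s}\xi\Pi_{b,s},q_b)=o(1)$.

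The set of $(b,s)$ with $\Pi_{b,s}\neq0$ has finite measure. Sample points $i$ from it by a Poisson process of intensity $1/\eta$. Let $\cL_i=\operatorname{ran}\Pi_i$, with inclusion $\iota_i$, and put
\[
\xi_i=\sqrt\eta\,\Pi_i\xi\Pi_i,\qquad\hat\xi=\bigoplus_i\Pi_i\xi\Pi_i,\qquad\mathsf J=\sqrt\eta\,[\iota_1\ \iota_2\ \cdots],\qquad\Sigma=\mathsf J\mathsf J^\dag=\eta\sum_i\Pi_i .
\]
We have $\EE(\Sigma-I)^2=\eta I$. By this and the preceding estimates, some sample satisfies
\[
\Sigma\xi\approx\xi,\qquad\mathsf J\hat\xi\approx\xi\mathsf J,\qquad\sum_i\sd(\iota_i\xi_i,q_i)=o(1).
\]
In particular $\sum_i\Vert\xi_i\Vert^2=\Vert\mathsf J\hat\xi\Vert^2=1+o(1)$, and \eqref{eq:cover} holds with $\iota_i$ in place of $J_i$.

Let $\tilde{\mathsf J}=\sqrt\eta\,[J_1\ J_2\ \cdots]$ be the truncation of $\mathsf J$ at level one. Thus $J_i=\max(\Sigma,1)^{-1/2}\iota_i$, and these form a transport with multiplicity $\eta$. Its error is $o(1)$ by \eqref{eq:lip}. Again by \eqref{eq:lip}, $(\mathsf J-\tilde{\mathsf J})\hat\xi\approx\xi(\mathsf J-\tilde{\mathsf J})$, and the latter has norm $\Vert\xi(\Sigma^{1/2}-I)_+\Vert=o(1)$. So $\sum_i\Vert(J_i-\iota_i)\xi_i\Vert^2=o(1)$, which gives \eqref{eq:cover}.
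\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Put $h^\cG=\sum_{k\ge0}h_k^\cG$. The operator $h^\cH\xi_\cH$ is within $o(1)$ of the Hermitian operator $\int_{m_a\ge1}\sqrt{m_a}A_a^\dag\xi_\cK A_a$. So $[h^\cH,\xi_\cH]\approx0$, and $[(h^\cH)^{1/2},\xi_\cH]\approx0$ by \eqref{eq:connes}. The same holds on $\cK$.

Since $A^\flat$ is the adjoint of $A$, and $\{m_a=1\}$ is a null set,
\[
\int_{m_a\ge1}m_aA_aA_a^\dag+h^\cK=I .
\]
We therefore get a transport from $M_\cH\oplus M_\cK$ to $M_\cK$ by using the $A_a$ with $m_a\ge1$ on $\cH$, and $(h^\cK)^{1/2}$ with multiplicity one on $\cK$. Its error is $o(1)$, so by the last display its mass is $1-o(1)$. Round the multiplicities in class $k$ down to $(1+\eta)^k$. This adds at most $\eta$ to the error.

Precompose with the two transports of Lemma~\ref{lem:cover}, and let $i$ run over the pieces of both. Postcompose with the transport from $M_\cK$ to $M_\cK\otimes\pi_E$, where $E=\lceil\eta^{-3}\rceil$. The result has error $o(1)$ and multiplicities $E\eta(1+\eta)^k$. By the first part of \eqref{eq:cover}, its mass is $1-o(1)$.

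Put $\theta_i=\sum_{k\ge0}q_i(k)$. For a piece of $\cH$ we have $X_{ik}^\dag X_{ik}=J_i^\dag h_k^\cH J_i$. For a piece of $\cK$ only $k=0$ occurs, and $X_{i0}^\dag X_{i0}=J_i^\dag h^\cK J_i$. So the second part of \eqref{eq:cover} gives \eqref{eq:scalar}, with weights $(q_i(k))_{k\ge0}$ in the first case and the single weight $\theta_i$ in the second. We apply Lemma~\ref{lem:integer}, and then repeat the argument with $\cH$ and $\cK$ exchanged, using the same pieces. This gives
\[
M_\cK\otimes\pi_E\simeq\bigoplus_iW_i\otimes\tau_i',\qquad M_\cH\otimes\pi_E\simeq\bigoplus_iW_i\otimes\tau_i,\qquad\Tr\tau_i=\Tr\tau_i'=\theta_i .
\]

Apply Lemma~\ref{lem:inside} to both relations. The two projections on each $\cL_i$ are nested, and we keep the smaller one, $P_i$. Drop empty blocks, normalize the compressed $\tau_i,\tau_i'$, and take $\omega_i$ proportional to $\theta_i(P_i\xi_iP_i)^2$. Each of these changes costs $o(1)$. It remains to choose $\eta$ small in terms of $\delta$.
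\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Now $d=\dim\cK$. Write $M=(\cH,\xi)$ for $M_\cH$. Theorem~\ref{thm:two}, applied with accuracy $\eta$, gives $E=E(\eta)$ and
\[
M\otimes\pi_E\simeq\bigoplus_jW_j\otimes\tau_j,\qquad\sum_j\dim\cL_j\le Ed,
\]
where the $\tau_j$ are states. The dimension bound holds because $V'$ is an isometry. We must cancel $\pi_E$.

At most $E/\eta$ eigenvalues of $\tau_j$ exceed $\eta/E$. Sort the others, pad them with zeros, divide them into consecutive groups of $E$, and replace each by the minimum of its group. The trace lost telescopes to at most $\eta$. Hence
\begin{equation}\label{eq:split}
M\otimes\pi_E\simeq(M^\circ\otimes\pi_E)\oplus M^\bullet,\qquad M^\circ=(\cG^\circ,\zeta)=\bigoplus_jW_j\otimes\tau_j^\circ,
\end{equation}
where the space of $M^\bullet$ has dimension at most $E^2d/\eta$.

Restrict the corresponding contraction to a map $\cG^\circ\otimes\CC^E\to\cH\otimes\CC^E$. Its $E^2$ blocks, divided by $\sqrt E$, form a flat transport from $M^\circ$ to $M$ with error $o(1)$ and mass $\Vert\zeta\Vert^2-o(1)$. By Lemma~\ref{lem:match} there is a contraction $Z$ with $Z\zeta\approx\xi Z$ and $(I-Z^\dag Z)^{1/2}\zeta\approx0$. With $q=I-ZZ^\dag$, it follows that $Z^\dag\xi Z\approx\zeta$ and $q^{1/2}\xi Z\approx0$. The isometry $x\mapsto Z^\dag x\oplus q^{1/2}x$ then shows that
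\begin{equation}\label{eq:rest}
M\simeq M^\circ\oplus M^r,\qquad M^r\equiv(\cH,q^{1/2}\xi q^{1/2}).
\end{equation}

To bound the dimension needed for $M^r$, let $\psi_t\equiv\Tr\min(\mu,t)$ for a model with marginal $\mu$. This is additive over direct sums and $1$-Lipschitz in the trace norm of $\mu$, and $\psi_{t/E}(M\otimes\pi_E)=\psi_t(M)$. Take $t=\eta^2/(Ed)$. By \eqref{eq:split} and \eqref{eq:rest},
\[
\psi_t(M^r)=\psi_{t/E}(M^\bullet)+o(1)\le\eta+o(1).
\]
So at a cost $o(1)$ we can compress $M^r$ to the eigenvalues of its marginal that exceed $t$. There are at most $1/t$ of them. Regard the compressed model as one more block, with trivial $\cT$, and apply Lemma~\ref{lem:inside}. Treat the complement of the range of $V$ as a last block, with trivial $\cL$. We obtain a decomposition of $\cH$ of size at most $Ed(1+\eta^{-2})+1$, and an adapted state within $o(1)$ of $\rho$. Therefore $\Vert\cE(\rho)-\rho\Vert_1=o(1)$, and we choose $\eta$ small in terms of $\delta$.

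For the last assertion, apply the result with $\delta/2$ to $\frac12(|0\rangle\langle0|\otimes\rho+|1\rangle\langle1|\otimes\sigma)$, with the same $\sigma$ and $\cN$. Its defect is half that of $\rho$. The states $\cE(\rho)$ and $\cE(\sigma)$ are adapted because $\cE$ is idempotent.
\end{proof}

\section{Quantum Markov chains and blind compression}

\begin{corollary}\label{cor:markov}
For every $\delta>0$ there are $c,\Lambda>0$ such that the following holds. If $\rho_{ABC}$ is positive definite and $I(A;B|C)_\rho\le c/\log(2|C|)$, then there is an isometry $V:AC\to A'C'$ with $|C'|\le\Lambda|C|$ for which $V\rho V^\dag$ is within $\delta$ in trace norm of a short quantum Markov chain $A'-C'-B$.
\end{corollary}

\begin{proof}
Take $R=B$, $\sigma=\rho_{AC}$, and $\cN=\Tr_A$, so that $\Delta_1=I(A;B|C)_\rho$. Apply Lemma~\ref{lem:orders} and Theorem~\ref{thm:main}. Let $C'=\bigoplus_j\cL_j$ and $A'=\bigoplus_j\cT_j$, with the natural embedding $V$. In the state $V\cE(\rho)V^\dag$, system $A'$ is recovered by reading $j$ from $C'$ and preparing $\tau_j$.
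\end{proof}

\begin{corollary}\label{cor:blind}
For every $\delta>0$ there are $c,\Lambda>0$ such that the following holds. Let $\cN$ be a channel with output dimension $d$, let $\cR$ be a channel back, and put $\Psi=\cR\circ\cN$.
\begin{enumerate}
\item If a state $\rho$ on $R\otimes\cH$ has $\Vert\Psi(\rho)-\rho\Vert_1\le c/\log^2(2d)$, then $\sk^\delta(\rho)\le\Lambda d$.
\item If $\Psi$ moves each of two states $\rho,\sigma$ on $\cH$ by at most $c/\log(2d)$ in trace norm, then $\sk^\delta(\rho,\sigma)\le\Lambda d$.
\end{enumerate}
\end{corollary}

\begin{proof}
After an arbitrarily small perturbation, the states are positive definite and the channels are strict. Let $\epsilon$ be the recovery error.

For the first claim, apply Theorem~\ref{thm:main} to $\rho'=\Psi(\rho)$ with $\sigma=\Tr_R\rho'$. By data processing and the Alicki--Fannes inequality \cite{AF},
\[
\Delta_1=I(R;\cH)_{\rho'}-I(R;\cK)_{\cN(\rho')}\le I(R;\cK)_{\cN(\rho)}-I(R;\cK)_{\cN(\rho')}=O(\epsilon\log d+\sqrt\epsilon).
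\]

For the second, put $\rho_1=(2\rho+\sigma)/3$ and $\sigma_1=(\rho+2\sigma)/3$. Since $\sigma_1/2\le\rho_1\le2\sigma_1$, both partial gradients of $D$ at $(\rho_1,\sigma_1)$ have operator norm at most $2$. Data processing and joint convexity give
\[
\Delta_1(\rho_1,\sigma_1,\cN)\le D(\rho_1\Vert\sigma_1)-D(\Psi(\rho_1)\Vert\Psi(\sigma_1))\le4\epsilon .
\]
Theorem~\ref{thm:main} gives a channel $\cE$ that moves $\rho_1$ and $\sigma_1$ by at most $\delta/3$. It moves $\rho=2\rho_1-\sigma_1$ and $\sigma=2\sigma_1-\rho_1$ by at most $\delta$.
\end{proof}

Conversely, a source can be compressed to dimension $\sk^\delta$ with error $2\delta$, by the protocol of \cite{KL}.

\section{Optimality of the logarithmic threshold}\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
There are absolute constants $\delta_0,\epsilon_0,c,C,n_0>0$ with the following property. For every $n\ge n_0$ and $\epsilon\in(0,\epsilon_0]$ there are positive definite states $\rho,\sigma$ and a partial trace $\cN$ with output dimension $d$, where $n\le\log_2d\le Cn$, such that:
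\begin{enumerate}
\item $\Delta_1,\Delta_{1/2}\le C\epsilon$, and the Petz channel $\cR$ of $(\sigma,\cN)$ satisfies $(1-C\epsilon)\rho\le\cR(\cN(\rho))\le(1+C\epsilon)\rho$;
\item $\sk^{\delta_0}(\rho,\sigma)\ge c\,d\,\exp\big(c\,e^{\epsilon n/4}\big)$.
\end{enumerate}
\end{theorem}

In the example, the output holds a point of a hypercube. The discarded system holds a weak measurement of that point, with the outcome written into the magnitude of the eigenvalues of $\sigma$.

\medskip
\begin{proof}
\emph{Construction.} Let $\Phi$ be a centered Gaussian field on $\{0,1\}^n$ with covariance $(1-\epsilon)^{|x-y|}$, where $|x-y|$ is Hamming distance. Let $f(x)$ be $\sin\Phi(x)$ rounded towards zero to a multiple of $\epsilon$. The law $p$ of the function $f$ has finite support. We have $\EE f(x)=0$, and $\EE(f(x)-f(y))^2=O(\epsilon)$ for neighbors $x,y$. Put
\[
\ell_f(x)=1+f(x)/2,\qquad P(f,x)=2^{-n}p(f)\ell_f(x).
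\]
Then $P$ is a probability distribution, and $\EE_Pf(x)=\frac12\EE f(x)^2\ge1/5$ for small $\epsilon$.

Let $\cV=\CC^{2^n}\otimes\CC^n$. On $\cV\otimes\CC^{2^n}$, whose last factor has basis $|x\rangle$ and Pauli operators $X_b,Z^s$, define
\[
U_2=\sum_{s\in\{0,1\}^n}|s\rangle\langle s|\otimes I\otimes Z^s,\qquad U_3=\sum_{b=1}^nI\otimes|b\rangle\langle b|\otimes X_b .
\]
Let $U_4,\dots,U_r$ be a quantum expander on $\cV$. That is, $r$ is an absolute constant, and $\sum_{k\ge4}\Vert[U_k,X]\Vert^2\ge c\Vert X\Vert^2$ for traceless $X$ on $\cV$. Such unitaries exist in all large dimensions \cite{Hastings}.

On $\cK=\CC^{r+1}\otimes\cV\otimes\CC^{2^n}$, let $\sigma_\cK$ be the state proportional to $\sum_{k=0}^re^{-2^k}|k\rangle\langle k|\otimes I$. Let $\mathcal Y$ consist of the operators $|k\rangle\langle0|\otimes I$ for $1\le k\le r$, the operators $|k\rangle\langle1|\otimes U_k$ for $2\le k\le r$, and their adjoints. Let $Y$ be their sum divided by $8r$, so that $\Vert Y\Vert_\infty\le1/2$.

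Put $C_1=6e^{2^r}$. Choose integers $d_f$ so that the numbers $\lambda_f=p(f)/d_f$ differ pairwise by factors greater than $C_1^2$. Regard $\ell_f$ as a diagonal operator in $x$. On $\cH=\cK\otimes\bigoplus_f\CC^{d_f}$ define
\[
\sigma=\bigoplus_f\lambda_f\,\sigma_\cK\ell_f\otimes I_{d_f},\qquad\rho=\sigma^{1/2}(I+Y)\sigma^{1/2},
\]
and let $\cN$ be the partial trace onto $\cK$. Both operators are states, since $Y$ is off-diagonal on $\CC^{r+1}$.

\emph{The loss is small.} We have $\cN(\sigma)=\sigma_\cK$ and $\cN(\rho)=\sigma_\cK^{1/2}(I+Y')\sigma_\cK^{1/2}$. Here $Y'$ is obtained from $Y$ by multiplying the terms containing $U_3$ by $\EE\sqrt{\ell_f(x)\ell_f(y)}=1-O(\epsilon)$, with $x,y$ neighbors. So $\rho'\equiv\cR(\cN(\rho))=\sigma^{1/2}(I+Y')\sigma^{1/2}$, which gives the operator inequalities. By data processing and convexity,
\[
\Delta_1\le D(\rho\Vert\sigma)-D(\rho'\Vert\sigma)\le\Tr\{(\rho-\rho')(\log\rho-\log\sigma)\}=O(\epsilon),
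\]
because $\sigma/2\le\rho\le2\sigma$. Lemma~\ref{lem:orders} bounds $\Delta_{1/2}$.

\emph{Constraints on an exact decomposition.} Let $\tilde\rho,\tilde\sigma$ be within $\delta$ of $\rho,\sigma$ and adapted to a decomposition. We bound its size from below. After a small perturbation, $\tilde\sigma$ is positive definite. From now on $o(1)$ refers to $\delta,\epsilon,1/n\to0$.

Let $l$ label the eigenvectors of all the $\tau_j$, with eigenvalues $t_l$ and corresponding isometries $v_l:\cL_j\to\cH$. The label $l$ determines $j$. We use two channels:
\begin{itemize}
\item $\cE$, with Kraus operators $E_{l'l}=\sqrt{t_{l'}}\,v_{l'}v_l^\dag$ for $l,l'$ in the same block, and $m=t_l/t_{l'}$;
\item the pinching, with Kraus operators $\Pi_l=v_lv_l^\dag$, and $m=1$.
\end{itemize}
Each fixes $\tilde\rho$ and $\tilde\sigma$, and commutes with conjugation by $\tilde\sigma^{it}$. In each case the Kraus operators $E$ satisfy $E\tilde\sigma^{1/2}=\sqrt m\,\tilde\sigma^{1/2}E$ and $\sum mEE^\dag=I$. Let $\mathcal F$ be either channel, and let $\Omega=(E\sigma^{1/2})$, a family of norm one. We claim:
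\begin{enumerate}
\item[(a)] $\Omega$ is within $o(1)$ of a family commuting with all operators on $\cV$ and with all $|x\rangle\langle x|$;
\item[(b)] $\frac1n\sum_b\Vert[X_b,\Omega]\Vert^2=o(1)$;
\item[(c)] all but $o(1)$ of $\Vert\Omega\Vert^2$ lies in blocks from $f$ to $f'$ with $m\lambda_{f'}/\lambda_f\in[1/C_1,C_1]$.
\end{enumerate}
Claim (c) follows by writing $(E\sigma^{1/2})\approx(\sqrt m\,\sigma^{1/2}E)$ in an eigenbasis of $\sigma$.

For the others, let $|t|\le\pi$ and $z=\frac12+it$. The function $s\mapsto s^{1+2it}$ is Lipschitz on $[0,\infty)$, so $\sigma^z\approx\tilde\sigma^z\approx\tilde\sigma^{it}\sigma^{1/2}$. Hence $\sigma^{it}\rho\sigma^{-it}$ is within $o(1)$ in trace norm of the fixed point $\tilde\sigma^{it}\tilde\rho\tilde\sigma^{-it}$. So $\mathcal F$ moves $\sigma^zY\sigma^{1-z}$ by $o(1)$.

For $X\in\mathcal Y$ we have $\sigma^zX\sigma^{1-z}=e^{z\nu_X}X\sigma$, up to $O(\sqrt\epsilon)$ in trace norm when $X$ contains $U_3$. The integers $\nu_X$ are differences of powers of two, and they are distinct. Taking Fourier coefficients in $t$ shows that $\mathcal F$ moves each $X\sigma$ by $o(1)$. Now $\partial(X)\equiv\Vert((XE-EX)\sigma^{1/2})\Vert$ satisfies
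\begin{align*}
\partial(X)^2&=\Tr\{X^\dag X(\mathcal F(\sigma)+\sigma)\}-2\operatorname{Re}\Tr\{X^\dag\mathcal F(X\sigma)\},\\
\partial(XX')&\le\Vert X\Vert_\infty\,\partial(X')+\Vert\sigma^{-1/2}X'\sigma^{1/2}\Vert_\infty\,\partial(X).
\end{align*}
So $\partial=o(1)$ on $\mathcal Y$, and therefore on each $I\otimes U_k$, which is a fixed polynomial in $\mathcal Y$. As $\Vert[U_k,\sigma^{1/2}]\Vert=O(\sqrt\epsilon)$, we get $[U_k,\Omega]\approx0$ for all $k\ge2$.

By expansion, $\Omega$ is within $o(1)$ of its average $\bar\Omega$ over unitary conjugations on $\cV$. For this average, $\Vert[U_2,\bar\Omega]\Vert^2$ is twice the squared norm of the part that is off-diagonal in $x$, and $\Vert[U_3,\bar\Omega]\Vert^2=\frac1n\sum_b\Vert[X_b,\bar\Omega]\Vert^2$. This proves (a) and (b).

\emph{A classical distribution.} Let $Q_{fx}$ project onto the labels $f,x$, and define
\[
\Pr(l,f,x,l',f',x')=\Vert Q_{f'x'}E_{l'l}\,\sigma^{1/2}Q_{fx}\Vert^2,\qquad J\equiv(l,f).
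\]
Given $J$, the label $l'$ is independent of $x$. By (a), (c), and the separation of the $\lambda_f$, with probability $1-o(1)$ we have $x'=x$ and $f'=g$, where $g$ is a fixed function of $(J,l')$ with values in the support of $p$.

The law of $(l,f',x')$ is $\sum_{l'}\Tr\{Q_{f'x'}E_{l'l}\sigma E_{l'l}^\dag\}$. It is within $o(1)$ of the law $\widetilde{\Pr}$ obtained by using $\tilde\sigma$ instead. Under $\widetilde{\Pr}$, the label $l$ is independent of $(f',x')$ given $j$, and the law of $(f',x')$ is within $o(1)$ of $P$.

Let $G_J$ be the set of $x$ such that
\begin{equation}\label{eq:good}
\Pr(x|J)\le2^{-9n/10}\qquad\text{and}\qquad\Tr\{\Pi_lQ_{fx}\}\ge\tfrac12\dim\cV .
\end{equation}
We show that $x\in G_J$ with probability $1-o(1)$.

By (b) and the reverse triangle inequality,
\[
\sum_b\sum_{J,x}\Big(\sqrt{\Pr(J,x)}-\sqrt{\Pr(J,x\oplus e_b)}\Big)^2=o(n).
\]
The logarithmic Sobolev inequality on the cube \cite{Gross} bounds $\EE\log(2^n\Pr(x|J))$ by half of this sum. The negative part of this logarithm has expectation at most one. So Markov's inequality gives the first condition in \eqref{eq:good}.

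For the second, let $\bar\Pi_l$ be the trace-preserving conditional expectation of $\Pi_l$ onto the commutant of the operators on $\cV$ and the $Q_{fx}$. This algebra contains $\sigma$. So (a) and (c), applied to the pinching, give $\sum_l\Tr\{\sigma(\bar\Pi_l-\bar\Pi_l^2)\}=o(1)$. If the second condition fails, then $\bar\Pi_lQ_{fx}\le I/2$, since every eigenvalue of this operator has multiplicity at least $\dim\cV$. In that case
\[
\Pr(J,x)=\Tr\{\sigma\bar\Pi_lQ_{fx}\}\le2\Tr\{\sigma(\bar\Pi_l-\bar\Pi_l^2)Q_{fx}\},
\]
and these probabilities sum to $o(1)$.

\emph{Counting.} For a function $h$ on the cube, put $\phi_J(h)=\sum_{x\in G_J}\Pr(x|J)h(x)$, and let $B_J=\{h:\phi_J(h)\ge1/10\}$. The random variable $\phi_J(\sin\Phi)$ has mean zero. As a function of an underlying standard Gaussian vector, its squared Lipschitz constant is at most
\[
\sum_{x,y\in G_J}\Pr(x|J)\Pr(y|J)(1-\epsilon)^{|x-y|}\le2^{-0.08n}+e^{-\epsilon n/4}\le2e^{-\epsilon n/4}.
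\]
Here we used that a Hamming ball of radius $n/4$ has at most $2^{0.82n}$ points. Rounding changes $\phi_J$ by at most $\epsilon$, so Gaussian concentration gives
\[
p(B_J)\le\beta\equiv\exp(-c\,e^{\epsilon n/4}).
\]

On the other hand, $g$ is independent of $x$ given $J$. So $\EE\phi_J(g)=\EE f'(x')+o(1)\ge1/5-o(1)$, and $g\in B_J$ with probability at least $1/10-o(1)$. Consequently, with probability at least $1/10-o(1)$,
\[
(f',x')\in S_l\equiv\bigcup_fB_{(l,f)}\times G_{(l,f)} .
\]
The same holds under $\widetilde{\Pr}$. By conditional independence we can fix one label $l(j)$ in each block without lowering that probability. Hence $P(\bigcup_jS_{l(j)})\ge1/10-o(1)$.

Finally, $\sum_{f,x}\Tr\{\Pi_lQ_{fx}\}=\dim\cL_j$, so \eqref{eq:good} gives $\sum_f|G_{(l,f)}|\le2\dim\cL_j/\dim\cV$. Since $\ell_f\le3/2$,
\[
\frac1{10}-o(1)\le\frac{3\beta}{2^n\dim\cV}\sum_j\dim\cL_j .
\]
As $d=(r+1)2^n\dim\cV$, this proves the second assertion for small $\delta_0,\epsilon_0$ and large $n_0$.
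\end{proof}

Taking $\epsilon=k/n$ with $k$ large shows that, for $\delta\le\delta_0$, the threshold in Theorem~\ref{thm:main} and in the second part of Corollary~\ref{cor:blind} cannot be replaced by any $\theta(d)$ with $\theta(d)\log d\to\infty$. The same is true of Theorem~\ref{thm:two} for small $\delta$, since the proof of Theorem~\ref{thm:main} uses only its conclusion.

\section{Conclusion and open questions}

For positive definite states and strict channels, a R\'enyi relative entropy difference well below $1/\log d$ forces the states to be close to states with an exact sufficient statistic of dimension $O(d)$. Above this scale the conclusion can fail by an exponential number of qubits, even when the Petz channel recovers the states with small multiplicative error.

Several questions remain. The constants that our proof would give are poor, and we do not know their true dependence on $\delta$. We do not know whether the factor $\pi_E$ in Theorem~\ref{thm:two} can be dropped at a polylogarithmic threshold, which would give $\Lambda=1$ in the bound on $\sk^\delta$. Nor do we know whether $\log^2d$ can be replaced by $\log d$ in the first part of Corollary~\ref{cor:blind}. Finally, it would be interesting to find an upper bound on $\sk^\delta$ above the threshold that matches Theorem~\ref{thm:sharp}.

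\end{document}
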